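\documentclass[a4paper,DIV=10,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tLam}{\widetilde{\Lambda}}
\newcommand{\tpi}{\widetilde{\Pi}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kpost}{\kappa^{\mathrm{post}}}
\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
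\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp spectral Pinsker inequalities for low rank maximum likelihood models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low rank model of a stochastic matrix can be judged by the likelihood it loses or by the singular values of its residual. Polzin, Klebanov, N\"usken and Koltai linked the two criteria: the squared Frobenius norm of the normalized residual is at most $2/q_{\min}$ times the Kullback--Leibler divergence, where $q_{\min}$ is the smallest output probability. We replace this bound by inequalities in which neither $q_{\min}$ nor the size of the matrix appears. They control the $k$ leading singular values by the number of latent states and the $k$ largest divergences of individual states. One of them holds with equality for a three-parameter family of maximum likelihood models. As a consequence, the a priori and a posteriori forms of the earlier bound both gain a logarithmic factor, with optimal leading constant. When the divergence is evenly spread over the states, the rank replaces the dimension to first order. We also determine, up to a factor $14$, the least divergence compatible with any prescribed sequence of singular values for a uniform output distribution.
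\end{abstract}

\noindent\textbf{MSC classification:} 65F55, 15A42, 94A17, 62M05, 15A23.

\section{Introduction}

\subsection{Motivation and contributions}

Large transition matrices are usually studied through a few latent states. Algebraically, a left stochastic matrix $P\in\bR^{m\times n}$ is replaced by a product $\Lambda=\lambda\Gamma$ with a small inner dimension $r$. Two criteria for choosing the factors are in common use. The coherent set method \cite{FSM10} is spectral: it retains the leading singular modes of a normalized version $\tP$ of $P$. Direct Bayesian model reduction (DBMR) \cite{GH17} is statistical: it minimizes the loss $\Delta$ of log-likelihood per sample, which is a Kullback--Leibler divergence.

It is therefore important to know how much spectral structure a model with small $\Delta$ can miss. Let $M=\tP-\tLam$ be the normalized residual, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $q$ be the output distribution. The main inequality of Polzin, Klebanov, N\"usken and Koltai \cite[Theorem~17]{PKNK23} is
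\begin{equation}\label{eq:old}
\|M\|_F^2=\sum_l\sigma_l^2\le\frac{\Delta}{\kappa},
\qquad \kappa\in\Big\{\frac{q_{\min}}2,\ \kpost\Big\},
\end{equation}
where $\kpost\ge q_{\min}/2$ is computed from the entries of $P$ and $\Lambda$. The a priori factor $2/q_{\min}$ is at least $2m$. The bound does not use the low rank of $\Lambda$, and it does not distinguish one large singular value from many small ones.

We address these points by viewing $\Delta$ as an average of \emph{local divergences}, either $a_i$ over the output states or $b_j$ over the input states. Let $A_k$ and $B_k$ be the sums of the $k$ largest $a_i$ and $b_j$. Our contributions are the following.
\begin{enumerate}[(i)]
\item We prove dimension-free bounds on the singular values (Theorem~\ref{thm:spectral}). The first of them implies
\[
\sum_{l=1}^k\max\Big\{\frac12,\ \log\frac{l}{er}\Big\}\,\sigma_l^2\ \le\ A_k\ \le\ \frac{\Delta}{q_{\min}},
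\]
which strengthens both sides of the a priori form of \eqref{eq:old} and also covers soft affiliations. For DBMR models we obtain, with the binary relative entropy $\kl$,
\[
k\,\kl\Big(\frac{r+\sigma_1+\dots+\sigma_k}{r+k},\frac{r}{r+k}\Big)\le\frac{A_k+B_k}{2},
\]
and equality is attained for every $r$.
\item We improve \eqref{eq:old} for the Frobenius norm itself (Theorem~\ref{thm:frob}). For DBMR models, both choices of $\kappa$ gain a factor of order $\log(\|M\|_F^2/r)$. Moreover, if all local divergences are at most $\Delta_{\max}$, then
\[
\|M\|_F\le\sqrt{2r\Delta_{\max}}+\tfrac13\sqrt{\min\{m,n\}}\;\Delta_{\max},
\]
with optimal constants. This can beat even the a posteriori form of \eqref{eq:old} by a factor of order $m/r$ (Example~\ref{ex:gain}).
\item We show that the bounds are optimal for every shape of the spectrum, up to universal constants (Theorem~\ref{thm:optimal}).
\end{enumerate}
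Sections~\ref{sec:notation} and~\ref{sec:setup} fix the setting. Section~\ref{sec:spectral} contains the main theorem, and section~\ref{sec:frob} treats the Frobenius norm and the degree of coherence. Sharpness is the subject of section~\ref{sec:examples}. Scalar estimates and the extremal constructions are deferred to the appendices.

\subsection{Related Work}

\paragraph{Likelihood and Frobenius objectives.}
The closest work is \cite{PKNK23}, from which we take the setting and the description of DBMR as a projection. A local relation between the two objectives appears in \cite{DLP06}. In low rank estimation of Markov chains, one loss is converted into the other under entrywise bounds on the transition probabilities \cite{ZLWZ19}. Choi and Wang \cite{CW26} show that block averaging of a Markov chain is a projection for both objectives, and for other Bregman divergences. Their Pythagorean identities concern one divergence at a time.

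\paragraph{Pinsker-type inequalities.}
Sharp comparisons for a single pair of distributions are well developed \cite{HT01,OW05,Gil10,SV16,BCC26}. The proof of \eqref{eq:old} applies such a comparison to each column separately. Our gain comes from treating the columns jointly, using that $r$ distributions generate all columns of $\Lambda$.

\paragraph{Singular values and information.}
The nontrivial squared singular values of $\tP$ are known as principal inertia components \cite{CMM17}. They have been related to estimation error \cite{CMM17}, to mutual information under weak dependence \cite{HMWZ19}, and to contraction coefficients \cite{MZ20}. In our terminology, the reference model there is independence, that is, $r=1$. We are not aware of an earlier bound on Ky Fan norms by local divergences, even in that case.

\paragraph{Techniques.}
Combining the integral form of the divergence with the Cauchy--Schwarz inequality is a classical route to Pinsker's inequality; we use a matrix version of it. The exponential moment bounds are those of Bennett and Hoeffding \cite{Ben62,Hoe63,BLM13}. Weighting states by their squared length in a spectral embedding is standard in spectral graph theory, see e.g.\ \cite{LO12}. The functional $\Phi_r$ below has the same form as the variational formula for the squared $k$-support norm \cite{MPS14}, where $1/\beta$ stands in place of $L(\beta)$.

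\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. For a vector $x$, the Euclidean norm is $|x|$ or $\|x\|_2$, the smallest entry is $x_{\min}$, the decreasing rearrangement is $x^\downarrow$, and $D_x=\diag(x)$. A left stochastic matrix is a possibly rectangular matrix whose columns are probability vectors. The $j$-th column of $A$ is $A_{\bullet j}$, and the Ky Fan norm $\|A\|_{(k)}$ is the sum of the $k$ largest singular values of $A$. The positive semidefinite order is $\preceq$. Logarithms are natural, and $0/0=0\log0=0$.

We use four scalar functions:
\begin{align*}
d(u,v)&=u\log\frac uv-u+v, &
\kl(u,v)&=d(u,v)+d(1-u,1-v),\\
h(x)&=(1+x)\log(1+x)-x, &
L(\beta)&=\int_0^1\frac{1-t}{t+(1-t)\beta}\,dt .
\end{align*}
The function $d$ is nonnegative and homogeneous of degree one, and $\KL uv=\sum_i d(u_i,v_i)$ for probability vectors. The function $h$ is convex on $[-1,\infty)$ and increasing on $[0,\infty)$, where its inverse is denoted by $h^{-1}$. The function $L$ is convex and decreasing on $[0,1]$, with $L(0)=\infty$, $L(1)=\frac12$ and, for $0<\beta<1$,
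\begin{equation}\label{eq:L}
L(\beta)=\frac{\log(1/\beta)-1+\beta}{(1-\beta)^2}\ \ge\ \max\Big\{\frac12,\ \log\frac1{e\beta}\Big\}.
\end{equation}

\section{Reduced models and their likelihood gap}\label{sec:setup}

\subsection{Problem setup}

Let $P\in\bR^{m\times n}$ be left stochastic, and let $p$ and $q=Pp$ be strictly positive probability vectors.

\begin{definition}[Reduced models]
A \emph{reduced model with $r$ latent states} is a product $\Lambda=\lambda\Gamma$ of left stochastic matrices $\lambda\in\bR^{m\times r}$ and $\Gamma\in\bR^{r\times n}$. It is \emph{consistent} if $\Lambda p=q$. It is a \emph{DBMR model} if $\Gamma$ is binary, so that it partitions $[n]$ into at most $r$ clusters, and each $\Lambda_{\bullet j}$ is the $p$-weighted mean of the columns of $P$ in the cluster of $j$.
\end{definition}

Every completed iteration of the DBMR algorithm produces a DBMR model. We set
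\[
\tP=D_q^{-1/2}PD_p^{1/2},\qquad \tLam=D_q^{-1/2}\Lambda D_p^{1/2},\qquad M=\tP-\tLam,
\]
and reserve the symbols $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $M$. The \emph{likelihood gap} is
\[
\Delta=\sum_{j=1}^n p_j\,\KL{P_{\bullet j}}{\Lambda_{\bullet j}}.
\]
If $p$ and $P$ are empirical frequencies, $\Delta$ is the log-likelihood of $P$ minus that of $\Lambda$, divided by the sample size. We always assume $0<\Delta<\infty$. Then $\Lambda_{ij}=0$ implies $P_{ij}=0$, and such pairs $(i,j)$ contribute zero to all divergences.

We need the following facts from \cite[section~3.2, Theorem~10 and Corollary~12]{PKNK23}. The spectral norm of $\tP$ is $1$, and so is that of $\tLam$ if $\Lambda$ is consistent. A DBMR model is consistent and satisfies
\begin{equation}\label{eq:proj}
\tLam=\tP\tpi\qquad\text{for an orthogonal projection }\tpi .
\end{equation}
In particular, $\sigma_1\le1$ for DBMR models. The a posteriori constant in \eqref{eq:old} is
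\begin{equation}\label{eq:kpost}
\kpost=\tfrac12\max\Big\{\min_j\fB_q(P_{\bullet j}-\Lambda_{\bullet j}),\ \min_j\fB_q(P_{\bullet j})(1-\alpha_j)\Big\},
\end{equation}
where $\fB_q(x)=\|x\|_1/\max_i(|x_i|/q_i)$, $\fB_q(0)=1$ and $\alpha_j=\frac23\max_i|P_{ij}-\Lambda_{ij}|/P_{ij}$.

\subsection{Local divergences}

The joint distributions of the two models are $\pi_{ij}=P_{ij}p_j$ and $\pi^0_{ij}=\Lambda_{ij}p_j$.

\begin{definition}[Local divergences]
With $d_{ij}=d(\pi_{ij},\pi^0_{ij})$, let
\[
a_i=\frac1{q_i}\sum_{j=1}^n d_{ij},\qquad b_j=\frac1{p_j}\sum_{i=1}^m d_{ij},\qquad
A_k=\sum_{l\le\min\{k,m\}}a_l^\downarrow,\qquad B_k=\sum_{l\le\min\{k,n\}}b_l^\downarrow .
\]
\end{definition}

Thus $b_j=\KL{P_{\bullet j}}{\Lambda_{\bullet j}}$. For a consistent model, $a_i$ is the divergence between the two conditional laws of the input given the output $i$. Both are obtained from the summands of $\Delta$. Since $\sum_iq_ia_i=\sum_jp_jb_j=\Delta$, we have
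\begin{equation}\label{eq:AB}
A_k\le\min\Big\{\frac{\Delta}{q_{\min}},\,k\max_ia_i\Big\},\qquad
B_k\le\min\Big\{\frac{\Delta}{p_{\min}},\,k\max_jb_j\Big\}.
\end{equation}
We will repeatedly use the elementary estimate
\begin{equation}\label{eq:weights}
\sum_i c_ia_i\le A_k\qquad\text{whenever } c\in[0,1]^m\text{ and }\sum_ic_i\le k,
\end{equation}
and its analogue for $B_k$.

\begin{lemma}\label{lem:basic}
Let $\Lambda$ be a reduced model with $r$ latent states.
\begin{enumerate}[(a)]
\item The row maxima $\rho_i=\max_j\Lambda_{ij}$ satisfy $\rho_i\le1$ and $\sum_i\rho_i\le r$.
\item (Time reversal.) If $\Lambda$ is consistent, then $\Lambda^*=D_p\Lambda^\top D_q^{-1}$ is a consistent reduced model, with at most $r$ latent states, of $P^*=D_pP^\top D_q^{-1}$ with input distribution $q$. Its residual is $M^\top$, and the roles of $a$ and $b$ are exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
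Part (a) follows from $\rho_i\le\sum_{c=1}^r\lambda_{ic}$. For (b), put $w=\Gamma p$ and discard the latent states with $w_c=0$, whose rows in $\Gamma$ vanish. Then
\[
\Lambda^*=(D_p\Gamma^\top D_w^{-1})(D_w\lambda^\top D_q^{-1}),
\]
and both factors are left stochastic because $\Gamma p=w$ and $\lambda w=q$. The joint distributions of the reversed models are the transposes of $\pi$ and $\pi^0$, which gives the remaining claims.
\end{proof}

\section{Relations between the singular values and the likelihood gap}\label{sec:spectral}

For $s\in\bR_{>0}^k$ define
\[
\Phi_r(s)=\min\Big\{\sum_{l=1}^kL(\beta_l)\,s_l^2\ :\ \beta\in[0,1]^k,\ \sum_{l=1}^k\beta_l\le r\Big\}.
\]
If $k\le r$, this equals $\frac12\|s\|_2^2$. If $k>r$, the singular values compete for a budget of size $r$, and $\Phi_r(s)$ is strictly larger.

\begin{theorem}[Spectral Pinsker inequalities]\label{thm:spectral}
Let $\Lambda$ be a reduced model with $r$ latent states and let $1\le k\le\rank M$.
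\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{eq:mainA}
\sum_{l=1}^kL\big(\min\{1,r/l\}\big)\,\sigma_l^2\ \le\ \Phi_r(\sigma_1,\dots,\sigma_k)\ \le\ A_k .
\end{equation}
If $\Lambda$ is consistent, the same holds with $B_k$ in place of $A_k$.
\item If $\Lambda$ is consistent, then
\begin{equation}\label{eq:mainB}
r\,h\Big(\frac{\|M\|_{(k)}}{r}\Big)\le\sqrt{A_kB_k}.
\end{equation}
\item If $\Lambda$ is a DBMR model, then
\begin{equation}\label{eq:mainC}
k\,\kl\Big(\frac{r+\|M\|_{(k)}}{r+k},\frac r{r+k}\Big)\le\frac{A_k+B_k}2 .
\end{equation}
\end{enumerate}
\end{theorem}

The number of latent states enters through two lemmas. The first dominates all columns of $\Lambda$ by a single contraction of small trace.

\begin{lemma}\label{lem:envelope}
Let $e_1,\dots,e_m\in\bR^k$ be vectors of length at most one. There is a matrix $R$ with $0\preceq R\preceq\Id_k$ and $\tr R\le r$ such that $\sum_i\Lambda_{ij}e_ie_i^\top\preceq R$ for all $j\in[n]$.
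\end{lemma}

\begin{proof}
Draw random indices $i_1,\dots,i_r$, where $i_c$ has law $\lambda_{\bullet c}$. Let $Q$ be the orthogonal projection onto the span of $e_{i_1},\dots,e_{i_r}$, and set $R=\bE Q$. Then $0\preceq R\preceq\Id_k$ and $\tr R\le r$. Taking expectations in $e_{i_c}e_{i_c}^\top\preceq Q$ gives $\sum_i\lambda_{ic}e_ie_i^\top\preceq R$. Multiply by $\Gamma_{cj}$ and sum over $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(a)]
Let the columns of $U\in\bR^{m\times k}$ be $k$ leading left singular vectors of $M$, and let $\xi_i\in\bR^k$ be the rows of $U$. Then $|\xi_i|\le1$ and $\sum_i|\xi_i|^2=k$. The columns $x_j=\sum_iM_{ij}\xi_i$ of $U^\top M$ satisfy
\begin{equation}\label{eq:gram}
\sum_jx_jx_j^\top=\diag(\sigma_1^2,\dots,\sigma_k^2).
\end{equation}
Apply Lemma~\ref{lem:envelope} to $e_i=\xi_i/|\xi_i|$ and set $\beta_l=R_{ll}$. This vector $\beta$ is admissible in the definition of $\Phi_r$.

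For $t\in(0,1)$, put $z_{ij}(t)=tP_{ij}+(1-t)\Lambda_{ij}$ and $R_t=t\,\Id_k+(1-t)R$. The matrix $R_t$ is positive definite. Since $P$ is left stochastic, $\sum_iP_{ij}e_ie_i^\top\preceq\Id_k$, and therefore
\[
\sum_iz_{ij}(t)\,e_ie_i^\top\preceq R_t\qquad\text{for all }j .
\]
With $\zeta=R_t^{-1}x_j$, the Cauchy--Schwarz inequality yields
\[
\big(x_j^\top R_t^{-1}x_j\big)^2=\Big(\sum_iM_{ij}|\xi_i|\,\langle e_i,\zeta\rangle\Big)^2
\le\Big(\sum_i\frac{|\xi_i|^2M_{ij}^2}{z_{ij}(t)}\Big)\,\zeta^\top R_t\zeta .
\]
The last factor equals $x_j^\top R_t^{-1}x_j$. We cancel it when it is nonzero, sum over $j$, and use \eqref{eq:gram} together with $(R_t^{-1})_{ll}\ge1/(R_t)_{ll}$:
\[
\sum_{i,j}\frac{|\xi_i|^2M_{ij}^2}{z_{ij}(t)}\ \ge\ \sum_{l=1}^k\sigma_l^2\,(R_t^{-1})_{ll}\ \ge\ \sum_{l=1}^k\frac{\sigma_l^2}{t+(1-t)\beta_l}.
\]
Since $M_{ij}^2=(P_{ij}-\Lambda_{ij})^2p_j/q_i$, Lemma~\ref{lem:scalar}(a) in Appendix~\ref{app:scalar} gives
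\[
M_{ij}^2\int_0^1\frac{1-t}{z_{ij}(t)}\,dt=\frac{d_{ij}}{q_i}.
\]
Integrating against $(1-t)\,dt$ and applying \eqref{eq:weights}, we arrive at
\[
\sum_{l=1}^kL(\beta_l)\sigma_l^2\le\sum_i|\xi_i|^2a_i\le A_k .
\]
This is the second inequality in \eqref{eq:mainA}.

For the first, take a minimizer $\beta$ in the definition of $\Phi_r$. As $L$ is decreasing, sorting $\beta$ in decreasing order does not increase $\sum_lL(\beta_l)\sigma_l^2$. After sorting, $\beta_l\le\min\{1,r/l\}$. The version with $B_k$ follows by time reversal.
\end{proof}

The second lemma builds a bounded test function with small second moment under the reduced model. Let $U\in\bR^{m\times k}$ and $V\in\bR^{n\times k}$ be any matrices with orthonormal columns, with rows $\xi_i$ and $\eta_j$. Put
\[
\phi_i=\xi_i/\sqrt{q_i},\qquad\psi_j=\eta_j/\sqrt{p_j},\qquad K_{ij}=\langle\phi_i,\psi_j\rangle .
\]
By \eqref{eq:weights},
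\begin{equation}\label{eq:lev}
\sum_{i,j}|\phi_i|^2d_{ij}=\sum_i|\xi_i|^2a_i\le A_k,\qquad
\sum_{i,j}|\psi_j|^2d_{ij}=\sum_j|\eta_j|^2b_j\le B_k .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\Lambda$ be consistent, let $\omega_{ij}\ge|\phi_i||\psi_j|$ and set $y_{ij}=K_{ij}/\omega_{ij}$. Then $|y_{ij}|\le1$ and
\[
\sum_{i,j}\omega_{ij}\pi_{ij}y_{ij}=\tr(U^\top\tP V),\quad
\sum_{i,j}\omega_{ij}\pi^0_{ij}y_{ij}=\tr(U^\top\tLam V),\quad
\sum_{i,j}\omega_{ij}\pi^0_{ij}y_{ij}^2\le r .
\]
\end{lemma}

\begin{proof}
The bound on $y$ is the Cauchy--Schwarz inequality. The two identities follow from $\tP_{ij}=\pi_{ij}/\sqrt{q_ip_j}$ and $\tLam_{ij}=\pi^0_{ij}/\sqrt{q_ip_j}$. Since $\sum_jp_j\psi_j\psi_j^\top=\Id_k$, we have $\sum_jp_jK_{ij}^2=|\phi_i|^2$. Hence Lemma~\ref{lem:basic}(a) gives
\[
\sum_{i,j}\pi^0_{ij}\frac{K_{ij}^2}{|\phi_i|^2}\le\sum_i\rho_i\sum_j\frac{p_jK_{ij}^2}{|\phi_i|^2}\le r .
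\]
By time reversal, also $\sum_{i,j}\pi^0_{ij}K_{ij}^2/|\psi_j|^2\le r$. The Cauchy--Schwarz inequality now shows $\sum_{i,j}\pi^0_{ij}K_{ij}^2/(|\phi_i||\psi_j|)\le r$, which implies the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(b)]
Let $U,V$ be such that $T=\tr(U^\top MV)\ge0$, and take $\omega_{ij}=|\phi_i||\psi_j|$. For $\tau\ge0$, Lemma~\ref{lem:scalar}(b) with $s=\tau y_{ij}$ gives
\[
d_{ij}\ge\tau y_{ij}(\pi_{ij}-\pi_{ij}^0)-(e^\tau-1-\tau)\,\pi^0_{ij}y_{ij}^2 .
\]
Multiplying by $\omega_{ij}$ and summing, we obtain from Lemma~\ref{lem:test} that
\[
\sum_{i,j}\omega_{ij}d_{ij}\ge\tau T-r(e^\tau-1-\tau).
\]
For $\tau=\log(1+T/r)$ the right-hand side is $r\,h(T/r)$. Applying the Cauchy--Schwarz inequality on the left yields
\begin{equation}\label{eq:general}
r\,h\Big(\frac Tr\Big)\le\Big(\sum_i|\xi_i|^2a_i\Big)^{1/2}\Big(\sum_j|\eta_j|^2b_j\Big)^{1/2}.
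\end{equation}
If $U$ and $V$ consist of $k$ leading singular vector pairs of $M$, then $T=\|M\|_{(k)}$, and \eqref{eq:lev} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(c)]
This time take $\omega_{ij}=\frac12(|\phi_i|^2+|\psi_j|^2)$. Both $\pi$ and $\pi^0$ have marginals $q$ and $p$. Hence $\mu_{ij}=\omega_{ij}\pi_{ij}/k$ and $\nu_{ij}=\omega_{ij}\pi^0_{ij}/k$ are probability distributions. By the homogeneity of $d$ and \eqref{eq:lev},
\[
k\,\KL\mu\nu=\sum_{i,j}\omega_{ij}d_{ij}\le\tfrac12(A_k+B_k).
\]
The Gibbs variational inequality thus gives, for every $\tau\ge0$,
\begin{equation}\label{eq:gibbs}
\frac{A_k+B_k}{2k}\ge\tau\,\bE_\mu y-\log\bE_\nu e^{\tau y}.
\end{equation}
Moreover, $\bE_\nu y^2\le v:=r/k$ by Lemma~\ref{lem:test}. So far we have only used consistency, and $U,V$ were arbitrary.

Now let $U$ and $V$ consist of $k$ leading singular vector pairs of $M=\tP(\Id_n-\tpi)$, see \eqref{eq:proj}. As $\sigma_k>0$, the columns of $V$ lie in the range of $M^\top$, hence in the kernel of $\tpi$. Therefore $\tLam V=0$, and Lemma~\ref{lem:test} gives $\bE_\nu y=0$ and $\bE_\mu y=x:=\|M\|_{(k)}/k\in[0,1]$. Put $w=v/(1+v)$, $u=(x+v)/(1+v)$ and $\tau'=(1+v)\tau$. By Lemma~\ref{lem:scalar}(d), the right-hand side of \eqref{eq:gibbs} is at least $\tau'u-\log(1-w+we^{\tau'})$. The claim follows from the standard formula
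\begin{equation}\label{eq:legendre}
\sup_{\tau'\ge0}\big(\tau'u-\log(1-w+we^{\tau'})\big)=\kl(u,w),\qquad 0<w<1,\quad w\le u\le1 ,
\end{equation}
since $w=r/(r+k)$ and $u=(r+\|M\|_{(k)})/(r+k)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item Take $k=\rank M$ in \eqref{eq:mainA}, replace $L$ by its minimum $\frac12$, and replace $A_k$ by $\Delta/q_{\min}$. What remains is the a priori form of \eqref{eq:old}, which \cite{PKNK23} states for binary $\Gamma$.
\item For $m=n$ and uniform $p,q$, inequality \eqref{eq:mainB} gives $r\,h(\|M\|_{(n)}/r)\le n\Delta$. Thus the right-hand side of the a priori form of \eqref{eq:old} controls the sum of the singular values, and not only the sum of their squares.
\end{enumerate}
\end{remark}

\section{Bounds on the Frobenius norm and the degree of coherence}\label{sec:frob}

\subsection{The Frobenius norm}

\begin{theorem}\label{thm:frob}
Let $\Lambda$ be a reduced model with $r$ latent states and let $F=\|M\|_F^2$.
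\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{eq:frobA}
\|M\|_F\le\sqrt{2A_r}+\frac13\Big(\sum_{l\le\min\{m,n\}}a_l^\downarrow b_l^\downarrow\Big)^{1/2}.
\end{equation}
\item We have $F\,L(\min\{1,r\sigma_1^2/F\})\le\Delta/q_{\min}$. If $\Lambda$ is a DBMR model, then
\begin{equation}\label{eq:frobB}
F\,\max\Big\{\frac12,\ \log\frac F{er}\Big\}\le\frac{\Delta}{\max\{p_{\min},q_{\min}\}} .
\end{equation}
\item If $\Lambda$ is consistent, then
\begin{equation}\label{eq:frobC}
F\log\frac{F}{2er}\ \le\ 2r\,h\Big(\frac F{2r}\Big)\ \le\ \frac\Delta{\kpost}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:scalar}(c), applied to $u=P_{ij}$ and $v=\Lambda_{ij}$, gives
\[
|M_{ij}|\le\sqrt{\frac{2\Lambda_{ij}d_{ij}}{q_i}}+\frac{d_{ij}}{3\sqrt{q_ip_j}} .
\]
By the triangle inequality it suffices to bound the Frobenius norms of the two terms. For the first, Lemma~\ref{lem:basic}(a) and \eqref{eq:weights} give
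\[
\sum_{i,j}\frac{\Lambda_{ij}d_{ij}}{q_i}\le\sum_i\rho_ia_i\le A_r .
\]
For the second, write $d_{ij}^2/(q_ip_j)=W_{ij}a_ib_j$ with
\[
W_{ij}=\frac{d_{ij}}{q_ia_i}\cdot\frac{d_{ij}}{p_jb_j}.
\]
The first factor has row sums at most one, and the second has column sums at most one. So all row and column sums of $W$ are at most one, and
\[
\sum_{i:\,a_i>s}\ \sum_{j:\,b_j>t}W_{ij}\le\min\big\{\#\{i:a_i>s\},\#\{j:b_j>t\}\big\}=\#\{l:a_l^\downarrow>s,\ b_l^\downarrow>t\}.
\]
Integrating over $s,t>0$ yields $\sum_{i,j}W_{ij}a_ib_j\le\sum_la_l^\downarrow b_l^\downarrow$.

(b) Let $k=\rank M$ and let $\beta$ attain $\Phi_r(\sigma_1,\dots,\sigma_k)$. The mean $\bar\beta=\sum_l\beta_l\sigma_l^2/F$ is at most $\min\{1,r\sigma_1^2/F\}$. By Jensen's inequality and \eqref{eq:mainA}, $F\,L(\bar\beta)\le A_k$. The first claim follows from \eqref{eq:AB} and the monotonicity of $L$. For a DBMR model we may also use $B_k$, and $\sigma_1\le1$. Then \eqref{eq:L} gives \eqref{eq:frobB}.

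(c) Put $f_{ij}=P_{ij}/q_i$, $g_{ij}=\Lambda_{ij}/q_i$, $\delta=|f-g|$ and $G=\max_{i,j}\delta_{ij}>0$. Let $\bE$ denote the mean with weights $q_ip_j$. Then $F=\bE\,\delta^2$ and $\Delta=\bE\,d(f,g)$. By consistency and Lemma~\ref{lem:basic}(a),
\[
0<Z:=\bE[g\delta]\le\sum_{i,j}\Lambda_{ij}\,\frac{\pi_{ij}+\pi^0_{ij}}{q_i}\le2\sum_i\rho_i\le2r .
\]
We apply Lemma~\ref{lem:scalar}(a), then Jensen's inequality for the probability density $g\delta/Z$, and finally the monotonicity of $h(x)/x$:
\[
G\Delta\ \ge\ \bE\big[g\delta\,h(\delta/g)\big]\ \ge\ Z\,h(F/Z)\ \ge\ 2r\,h\big(F/(2r)\big).
\]
It remains to show $\kpost\le1/G$. Let $j$ be a column in which $G$ is attained. Then
\[
\tfrac12\fB_q(P_{\bullet j}-\Lambda_{\bullet j})=\frac{\|P_{\bullet j}-\Lambda_{\bullet j}\|_1}{2G}\le\frac1G .
\]
If $\alpha_j\ge1$, the second entry of the maximum in \eqref{eq:kpost} is not positive. Otherwise $G\le\frac32\alpha_j\max_if_{ij}=\frac32\alpha_j/\fB_q(P_{\bullet j})$, so that
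\[
\tfrac12\fB_q(P_{\bullet j})(1-\alpha_j)\le\frac{3\alpha_j(1-\alpha_j)}{4G}\le\frac1G .
\]
The first inequality in \eqref{eq:frobC} follows from $h(x)\ge x\log(x/e)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item For a DBMR model, $F\le m$ holds trivially, so the a priori form of \eqref{eq:old} carries no information once $\Delta\ge\frac12$. For uniform $q$ and $m/r\to\infty$, inequality \eqref{eq:frobB} still gives $F=o(m)$ whenever $\Delta=o(\log(m/r))$.
\item Since $h(x)>x$ for $x\ge4$, inequality \eqref{eq:frobC} is stronger than the a posteriori form of \eqref{eq:old} whenever $F\ge8r$. For smaller $F$ the two should be used together.
\end{enumerate}
\end{remark}

\subsection{The degree of coherence}

The degree of $k$-coherence is $\cC_k(P)=\|\tP\|_{(k)}$ \cite[Definition~2]{PKNK23}, and likewise $\cC_k(\Lambda)=\|\tLam\|_{(k)}$ for consistent $\Lambda$. The latter is at most $r$, since $\tLam$ is a contraction of rank at most $r$. The next result quantifies how much likelihood must be lost when the full model has more coherence than that.

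\begin{proposition}[Spectral Fano inequality]\label{prop:fano}
Let $\Lambda$ be a consistent model with $r$ latent states. If $r<k\le\min\{m,n\}$ and $\cC_k(P)\ge r$, then
\begin{equation}\label{eq:fano}
k\,\kl\Big(\frac{\cC_k(P)}k,\frac rk\Big)\le\frac{A_k+B_k}2 .
\end{equation}
\end{proposition}

\begin{proof}
Use \eqref{eq:gibbs} with $k$ leading singular vector pairs of $\tP$. Lemma~\ref{lem:test} gives $\bE_\mu y=\cC_k(P)/k$ and $\bE_\nu y\le\cC_k(\Lambda)/k\le v$, where $v=r/k$. By Lemma~\ref{lem:scalar}(b),
\[
\bE_\nu e^{\tau y}\le1+\tau v+(e^\tau-1-\tau)v=1-v+ve^\tau .
\]
Now apply \eqref{eq:legendre}.
\end{proof}

For $k=m=n$ and uniform $p,q$, this reads $\kl(\|P\|_{(n)}/n,\,r/n)\le\Delta$. When $r=1$, the gap $\Delta$ is the mutual information, and Fano's inequality is the same statement with the trace in place of the nuclear norm.

The lower bound on $\cC_r(\Lambda)$ in \cite[Corollary~19]{PKNK23} inherits the factor $1/\kappa$ from \eqref{eq:old}. After discarding a small amount of mass, no such factor is needed.

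\begin{corollary}\label{cor:trim}
Let $\Lambda$ be a consistent model with $r$ latent states and let $0<\varepsilon<1$. There are sets $I\subseteq[m]$ and $J\subseteq[n]$, of $q$-mass and $p$-mass at least $1-\varepsilon$, such that the submatrix $\tP_{IJ}$ satisfies
\[
\cC_k(\Lambda)\ \ge\ \|\tP_{IJ}\|_{(k)}-r\,h^{-1}\Big(\frac{k\Delta}{r\varepsilon}\Big)
\qquad\text{for all }k\le\min\{\#I,\#J\}.
\]
\end{corollary}

\begin{proof}
Take $I=\{i:a_i\le\Delta/\varepsilon\}$ and $J=\{j:b_j\le\Delta/\varepsilon\}$. Markov's inequality gives the mass bounds. Apply \eqref{eq:general} to the leading singular vector pairs of $M_{IJ}$, extended by zero. This yields $r\,h(\|M_{IJ}\|_{(k)}/r)\le k\Delta/\varepsilon$. Finally, $\|\tP_{IJ}\|_{(k)}\le\|\tLam\|_{(k)}+\|M_{IJ}\|_{(k)}$.
\end{proof}

\section{Examples and optimality}\label{sec:examples}

\begin{example}[lazy mixing inside coherent sets]\label{ex:lazy}
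Let $m=n=rN$ with $N\ge2$, and let $p$ be uniform. Let $\Lambda$ be block diagonal with $r$ blocks of size $N\times N$, all of whose entries are $1/N$. Set
\[
P=\Lambda+\theta(\Id_n-\Lambda),\qquad -\tfrac1{N-1}\le\theta\le1,\quad\theta\neq0 .
\]
Then $q$ is uniform and $\Lambda$ is a DBMR model. It is also a global optimum of DBMR. Indeed, a DBMR model with cluster label $Z$ has gap $I(X;Y)-I(Z;Y)$, where $X$ and $Y$ are input and output and $I$ is mutual information. The blocks attain the upper bound $I(Z;Y)\le\log r$.

The residual $M=\theta(\Id_n-\Lambda)$ has $n-r$ nonzero singular values, all equal to $|\theta|$. All local divergences equal
\begin{equation}\label{eq:lazy}
\Delta=\kl\Big(\frac{1+(N-1)\theta}{N},\frac1N\Big)=\frac{h((N-1)\theta)+(N-1)h(-\theta)}N .
\end{equation}
We draw four conclusions.
\begin{enumerate}[(a)]
\item For all $r$, $N$ and $\theta>0$, equality holds in \eqref{eq:mainC} with $k=n-r$, and in \eqref{eq:fano} with $k=n$.
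\item For $\theta=1$ we have $\Delta=\log N$, $F=\|M\|_{(n-r)}=n-r$ and $\kpost=1/n$. As $N\to\infty$, all members of \eqref{eq:mainA} and \eqref{eq:mainB} with $k=n-r$, and of \eqref{eq:frobB} and \eqref{eq:frobC}, are asymptotic to $n\log N$. So the leading constants in these four inequalities are optimal.
\item As $\theta\to0$, we have $2A_r=2r\Delta\sim r(N-1)\theta^2=F$. So the constant $2$ in \eqref{eq:frobA} is optimal for every $r$ and $N$.
\item Let $\theta=x/N$ with $x>0$ fixed, multiply \eqref{eq:frobA} by $\sqrt{N/r}$ and let $N\to\infty$. The result is $x\le\sqrt{2h(x)}+\frac13h(x)$. Since $x-\sqrt{2h(x)}\sim x^2/6\sim h(x)/3$ as $x\to0$, the constant $\frac13$ cannot be lowered either.
\end{enumerate}
\end{example}

\begin{example}[comparison with the a posteriori bound]\label{ex:gain}
Take $\theta=-1/(N-1)$ in Example~\ref{ex:lazy}, so that each state moves to a uniformly chosen different state of its block. Then
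\[
F=\frac r{N-1},\qquad \frac1N\le\Delta=\log\frac N{N-1}\le\frac1{N-1}.
\]
The diagonal of $P$ vanishes, so $\alpha_j=\infty$ and $\kpost=1/n$. The better bound in \eqref{eq:old} is therefore $n\Delta\ge(N-1)F$. The square of the right-hand side of \eqref{eq:frobA} is at most
\[
\frac r{N-1}\Big(\sqrt2+\frac13\sqrt{\frac N{N-1}}\Big)^2\le\frac{32}9F .
\]
An overestimate of order $n/r$ is thus reduced to a bounded one.
\end{example}

In these examples the spectrum of the residual is flat. We now show that Theorem~\ref{thm:spectral} loses at most a constant factor for every spectrum.

\begin{theorem}[Optimality for every spectrum]\label{thm:optimal}
Let $1\ge s_1\ge\dots\ge s_k>0$. Call $(p,P,\Lambda)$ \emph{admissible} if $\Lambda$ is a DBMR model of $(p,P)$ with $r$ latent states and $\sigma_l\ge s_l$ for all $l\le k$.
\begin{enumerate}[(a)]
\item Let $r\ge2$ and $m>2k$. The infimum $\Delta_1$ of the gap over all admissible triples with $q$ uniform on $[m]$ and arbitrary $n$ satisfies
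\[
\Phi_r(s)\le m\Delta_1\le14\,\Phi_r(s).
\]
\item Let $r\ge2\log_2(4k)$ and $m=n\ge2k$, and put $\Psi_r(s)=\|s\|_2^2+r\,h(\|s\|_1/r)$. The infimum $\Delta_2$ of the gap over all admissible triples with both $p$ and $q$ uniform on $[n]$ satisfies
\[
\tfrac13\Psi_r(s)\le n\Delta_2\le16\,\Psi_r(s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

\begin{remark}
Part (a) concerns the situation of the a priori bound in \eqref{eq:old}, where only $q$ is constrained. In the stated range, any lower bound on $\Delta$ that depends only on $m$, $r$ and $\sigma_1,\dots,\sigma_k$, and is nondecreasing in the singular values, follows from \eqref{eq:mainA} up to the factor $14$. The case $k=s_1=1$ gives models with $\sigma_1=1$ and $\Delta\le7/m$. Hence no bound in terms of $\Delta$ and $r$ alone can force $\sigma_1$ to be small. Some further ingredient, such as the local divergences or the trimming in Corollary~\ref{cor:trim}, is necessary.
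\end{remark}

\section{Conclusion and Outlook}

The likelihood gap of a reduced model constrains the entire singular spectrum of its residual. Once the gap is resolved into the contributions of single states, the only remaining parameter in Theorem~\ref{thm:spectral} is the number of latent states. The a priori bound of \cite{PKNK23} results from discarding both the low rank and the way in which the gap is distributed. Retaining the former gains a logarithmic factor, and retaining both can gain a factor of order $m/r$.

Two questions are left open. We have not determined the least gap for uniform $p$ and $q$ when $r<2\log_2(4k)$; our construction spends one latent state on each dyadic range of indices. Also, all our bounds compare a reduced model with the full one. When $P$ is nearly deterministic on a fine grid, every model with few latent states has a large gap, and a direct comparison between competing partitions would be more informative.

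\appendix

\section{Scalar inequalities}\label{app:scalar}

The following estimates are classical, see \cite{Ben62,Hoe63,BLM13}. We include the short proofs.

\begin{lemma}\label{lem:scalar}
Let $u\ge0$, $v>0$ and $\tau\ge0$.
\begin{enumerate}[(a)]
\item We have
\[
d(u,v)=(u-v)^2\int_0^1\frac{1-t}{tu+(1-t)v}\,dt\ \ge\ v\,h\Big(\frac{|u-v|}v\Big).
\]
Moreover, $h(x)/x^2$ is decreasing on $[-1,\infty)$, with value $1$ at $x=-1$ and limit $\frac12$ at $x=0$.
\item For $s\in\bR$, $d(u,v)\ge s(u-v)-v(e^s-1-s)$. For $|y|\le1$, $e^{\tau y}-1-\tau y\le y^2(e^\tau-1-\tau)$.
\item We have $|u-v|\le\sqrt{2v\,d(u,v)}+\frac13d(u,v)$.
\item If a random variable $y\le1$ satisfies $\bE y=0$ and $\bE y^2\le v$, then
\[
\bE e^{\tau y}\le\frac{ve^\tau+e^{-\tau v}}{1+v}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity is Taylor's formula for $u\mapsto d(u,v)$ at $v$. In particular, $h(x)=d(1+x,1)=x^2\int_0^1\frac{1-t}{1+tx}\,dt$, which gives the claims about $h$. The inequality follows from $tu+(1-t)v\le v+t|u-v|$.

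(b) The supremum of $s(u-v)-v(e^s-1-s)$ over $s$ is $d(u,v)$. The second claim follows by comparing power series.

(c) Let $x>0$ and $0<s<3$. Since $l!\ge2\cdot3^{l-2}$ for $l\ge2$, we have $e^s-1-s\le s^2/(2-2s/3)$. By (b), $sx\le h(x)+s^2/(2-2s/3)$. Writing $1/s=\frac13+z$ with $z>0$, this becomes
\[
x\le\frac{h(x)}3+z\,h(x)+\frac1{2z}.
\]
Optimizing over $z$ gives $x\le\frac13h(x)+\sqrt{2h(x)}$. Put $x=|u-v|/v$ and use (a).

(d) Let $H$ be the polynomial of degree at most two that agrees with $y\mapsto e^{\tau y}$ at $1$, and to first order at $-v$. By the Hermite remainder formula, $e^{\tau y}-H(y)$ is a nonnegative multiple of $(y+v)^2(y-1)$. So $e^{\tau y}\le H(y)$ for $y\le1$. The quadratic coefficient of $H$ is nonnegative by convexity. Hence $\bE H(y)\le\bE H(y_0)$, where $y_0\in\{1,-v\}$ has mean zero and thus second moment $v$. Finally, $\bE H(y_0)=\bE e^{\tau y_0}$ is the stated bound.
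\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\begin{proof}[Proof of part (a)]
The functional $\Phi_r$ is nondecreasing in each argument, so the lower bound follows from \eqref{eq:mainA} and \eqref{eq:AB}.

For the upper bound, let $\beta$ attain $\Phi_r(s)$; all its entries are positive. Go through $l=1,\dots,k$ and collect the indices into groups $G_c$, closing a group as soon as its $\beta$-sum reaches $2$. Every group has $\beta$-sum at most $3$, and there are at most $\lceil r/2\rceil\le r-1$ groups. Put $F_c=\sum_{l\in G_c}s_l^2$.

Label $2k$ of the output states by $(l,\pm)$, $l\in[k]$. Introduce input states $(l,\pm)$ of mass $s_l^2/m$, each of which moves deterministically to the output state of the same name. One further input state $*$ has the remaining mass $p_*=1-2\|s\|_2^2/m>0$. Its column is given by $P_{i*}p_*=(1-s_l^2)/m$ for $i=(l,\pm)$, and by $P_{i*}p_*=1/m$ for all other $i$. Then $q$ is uniform. Let $\Lambda$ be the DBMR model with clusters $\{*\}$ and $\{(l,\pm):l\in G_c\}$.

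Let $\chi_l$ be the difference of the unit vectors at $(l,+)$ and $(l,-)$, in either state space. The two input states have equal mass and lie in the same cluster, so $\tLam\chi_l=0$. Also $\tP\chi_l=s_l\chi_l$. The vectors $\chi_l$ are orthogonal, so the Courant--Fischer theorem gives $\sigma_l\ge s_l$ for $l\le k$.

The state $*$ does not contribute to the gap. For $l\in G_c$, the input $(l,\pm)$ has local divergence $\log(2F_c/s_l^2)$. The log-sum inequality gives $\sum_{l\in G_c}s_l^2\log(s_l^2/\beta_l)\ge F_c\log(F_c/3)$, and therefore
\[
m\Delta=2\sum_c\sum_{l\in G_c}s_l^2\log\frac{2F_c}{s_l^2}\le2\sum_{l=1}^ks_l^2\log\frac6{\beta_l}.
\]
By \eqref{eq:L}, $\log(6/\beta_l)\le L(\beta_l)+3\le7L(\beta_l)$. Hence $m\Delta\le14\,\Phi_r(s)$.
\end{proof}

\begin{proof}[Proof of part (b)]
By \eqref{eq:mainA}, \eqref{eq:mainB} and \eqref{eq:AB}, an admissible triple satisfies $\|s\|_2^2\le2n\Delta$ and $r\,h(\|s\|_1/r)\le n\Delta$. Adding these gives the lower bound.

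For the upper bound, set $s'_l=s_{2^i}$ for $2^i\le l<2^{i+1}$, $l\le k$. Then $s_l\le s_l'\le s_{\lceil l/2\rceil}$, so that $\|s'\|_1\le2\|s\|_1$ and $\|s'\|_2^2\le2\|s\|_2^2$. Put $x=4\|s\|_1/r$. On each dyadic range of indices, $s'$ has a constant value $\theta$. Cut the range into full pieces of $\lceil x/\theta\rceil$ indices and at most one shorter piece. A full piece has $s'$-sum at least $x$, so there are at most $2\|s\|_1/x=r/2$ full pieces. The total number of pieces is at most $r/2+1+\log_2k\le r-1$.

To a piece $c$ with $n_c$ indices and value $\theta_c$, assign one block as in Example~\ref{ex:lazy}, of size $n_c+1$ and with parameter $\theta_c$. These blocks use at most $2k\le n$ states. Any remaining states form one more block, with parameter $0$. The resulting matrix $P$ is doubly stochastic, and the blocks define a DBMR model with at most $r$ clusters. The nonzero singular values of its residual are $s_1',\dots,s_k'$, so the triple is admissible.

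By \eqref{eq:lazy} and Lemma~\ref{lem:scalar}(a),
\[
n\Delta\le\sum_c\big(h(n_c\theta_c)+n_c\theta_c^2\big).
\]
If $\theta_c\ge x$, then $n_c=1$ and $h(n_c\theta_c)\le\frac12n_c\theta_c^2$. Otherwise $n_c\theta_c\le2x$, and convexity gives $h(n_c\theta_c)\le n_c\theta_c\,h(2x)/(2x)$. Summing over the pieces,
\[
n\Delta\le\frac32\|s'\|_2^2+\frac{\|s'\|_1}{2x}\,h(2x)\le3\|s\|_2^2+\frac r4\,h\Big(\frac{8\|s\|_1}r\Big).
\]
Since $h(8z)\le64\,h(z)$ for $z\ge0$ by Lemma~\ref{lem:scalar}(a), the right-hand side is at most $16\,\Psi_r(s)$.
\end{proof}

\end{document}
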